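# A Short Proof of the Optimality Gap for AI Recommendations in Cyber-Physical-Human Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An artificial intelligence (AI) platform that advises a human must usually plan with an inexact model of how that human responds. Dave, Bang, and Malikopoulos bounded the resulting loss of optimality using six lemmas and the theory of approximate information states. In this letter, we prove their bound from first principles with one Bayes update and one telescoping sum. The key step is to condition on all of the human's private randomness, after which the human acts as an ordinary output-feedback controller. The structure of optimal recommendations follows as the zero-error case. An example shows that the constant in the bound is the best possible.

**Index Terms.** Cyber-physical-human systems, human-AI interaction, approximate human model, partial observation.

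## I. Introduction

In many cyber-physical-human systems (CPHS), an AI platform can influence a physical process only by advising its operator. The operator may follow, alter, or ignore the advice, so good recommendations must anticipate the response. Adherence-aware Markov decision processes (MDPs) address this problem when the state is perfectly observed [2], [3]. Dave, Bang, and Malikopoulos [1] allow both the system and the human to have hidden states. They show that two separate beliefs suffice for optimal recommendations [1, Theorem 1]. Their main guarantee [1, Theorem 2] bounds the loss from planning with an *approximate human model* (AHM).

The proof in [1] is the only proof of this guarantee that we know. It builds a partially observable MDP on the joint state, shows that the joint belief factors, and derives an update for each factor. It then estimates the reward and observation errors separately and invokes the performance theorem for approximate information states [4], [5]. That theorem rests in turn on backward induction against a dynamic program (DP) over histories. A recent history-dependent version appears in [6], and a related factorization of beliefs appears in decentralized control [7].

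Two classical tools allow us to bypass this route. The first is the Bayes filter, which does not depend on the control strategy [8]. We combine it with the familiar device of fixing a controller's random seed. The second is the telescoping argument behind the simulation and performance difference lemmas [9], [10], used under partial observation in, e.g., [11]. The closest analogue of our final estimate is the MDP bound of Bozkurt et al. [12, Theorem 2], which also involves only the approximate value function. Pairing total variation with the span of a value function is likewise standard [13], [5]. We claim none of these tools as new, and we prove every step that we use.

Our contributions are (1) a direct proof of the optimality gap, which needs no joint-state model, no belief on the human's state, and no value function of the true system (Lemma 1 and Theorem 1); (2) a derivation of the structural result from the gap (Theorem 2), which also repairs a belief update in [1]; and (3) an example that attains the bound.

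Section II states the model, and Section III contains the proofs. Section IV gives the example, and Section V concludes.

## II. Problem Formulation

We use the model of [1]. All system variables take values in finite sets, and time runs over $\mathcal T=\{0,\dots,T\}$. The system has a state $X_t\in\mathcal X$ and an output $Y_t\in\mathcal Y$, and the human has an internal state $S_t\in\mathcal S$. The platform recommends $U_t^{\rm ai}\in\mathcal U$, and the human implements $U_t^{\rm h}\in\mathcal U$. With disturbances $W_t$, $Z_t$, and $N_t$, these variables satisfy

$$
\begin{aligned}
X_{t+1}&=f(X_t,U_t^{\rm h},W_t), & Y_t&=o(X_t,Z_t),\\
S_{t+1}&=f^{\rm h}(S_t,U_t^{\rm ai},Y_{t+1},N_t), & U_t^{\rm h}&=g^{\rm h}(S_t,U_t^{\rm ai}).
\end{aligned}\tag{1}
$$

A recommendation strategy $\boldsymbol g=(g_0,\dots,g_T)$ selects $U_t^{\rm ai}=g_t(H_t)$ from the history $H_t=(Y_{0:t},U^{\rm h}_{0:t-1},U^{\rm ai}_{0:t-1})$. For rewards $R_t=r(X_t,U_t^{\rm h})$ and a discount factor $\gamma\in(0,1)$, its performance is

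$$
J(\boldsymbol g)=\mathsf E^{\boldsymbol g}\Big[\sum_{t=0}^T\gamma^tR_t\Big].
$$

**Problem 1.** Maximize $J(\boldsymbol g)$ over all recommendation strategies.

The *optimality gap* of a strategy is the amount by which its performance falls below this maximum.

**Assumption 1.** The initial states $X_0,S_0$ and all the disturbances are mutually independent.

This is the setting of [1]. The independence of the $N_t$ is left implicit there, but it is used in the transition law of [1, Lemma 1].

For a bounded function $F$, we write $\operatorname{sp}(F)=\sup F-\inf F$. For distributions $p,q$ on $\mathcal U$, we write $\delta^{\rm TV}(p,q)=\frac12\sum_u|p(u)-q(u)|$. Subtracting the midpoint of the range of $F:\mathcal U\to\mathbb R$ shows that

$$
\Big|\sum_u\big(p(u)-q(u)\big)F(u)\Big|\le\delta^{\rm TV}(p,q)\operatorname{sp}(F).\tag{2}
$$

## III. Recommendation Framework

Subsection III-A recalls the AHM and its DP. Subsection III-B proves the optimality gap, and Subsection III-C applies it to an exact human model.

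### A. Approximate human model

**Definition 1.** An *AHM with error* $\varepsilon\ge0$ consists of a state $\hat S_t=\hat\sigma_t(H_t)\in\hat{\mathcal S}$ and a predictor $\hat\mu:\hat{\mathcal S}\times\mathcal U\to\Delta(\mathcal U)$ with two properties.

*1) Recursive update:* There are maps $\hat\psi_t^{\rm s}$, independent of the strategy, such that $\hat S_{t+1}=\hat\psi^{\rm s}_t(\hat S_t,U_t^{\rm ai},U_t^{\rm h},Y_{t+1})$.

*2) Prediction of actions:* Under every strategy and for all $t\in\mathcal T$, almost surely,

$$
\delta^{\rm TV}\big(\mathsf P(U_t^{\rm h}=\cdot\mid H_t),\ \hat\mu(\cdot\mid\hat S_t,U_t^{\rm ai})\big)\le\varepsilon.\tag{3}
$$

Since $H_t$ determines $U_t^{\rm ai}$, every AHM of [1, Definition 1] satisfies Definition 1. We additionally allow the update to use $t$ and $U_t^{\rm h}$.

The platform tracks the system with the Bayes filter. Let

$$
K_t(x',y\mid x,u)=\mathsf P\big(f(x,u,W_t)=x',\ o(x',Z_{t+1})=y\big).
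$$

Set $B_0^{\rm x}=\mathsf P(X_0=\cdot\mid Y_0)$ and $B_{t+1}^{\rm x}=\psi_t^{\rm x}(B_t^{\rm x},U_t^{\rm h},Y_{t+1})$, where

$$
\psi_t^{\rm x}(b,u,y)(x')\propto\sum_x b(x)K_t(x',y\mid x,u).\tag{4}
$$

Here and below, if a normalizing constant is zero, we take an arbitrary fixed distribution.

The platform plans with $\hat\Pi_t=(\hat S_t,B_t^{\rm x})$, which is a function of $H_t$. Let $\hat V_{T+1}=0$. For $\hat\pi=(\hat s,b)$, a recommendation $a$, and a human action $u$, define

$$
\begin{aligned}
F_t(\hat\pi,a,u)&=\sum_{x,x',y}b(x)K_t(x',y\mid x,u)\Big[r(x,u)+\gamma\hat V_{t+1}\big(\hat\psi_t^{\rm s}(\hat s,a,u,y),\psi_t^{\rm x}(b,u,y)\big)\Big],\\
\hat Q_t(\hat\pi,a)&=\sum_u\hat\mu(u\mid\hat s,a)F_t(\hat\pi,a,u),\qquad
\hat V_t(\hat\pi)=\max_a\hat Q_t(\hat\pi,a).
\end{aligned}\tag{5}
$$

This is the DP of [1, (11)–(12)] with its expectation written out. Let $\hat{\boldsymbol g}$ be any strategy that recommends a maximizer of $\hat Q_t(\hat\Pi_t,\cdot)$ at each $t$.

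**Remark 1.** Two points of notation in [1] need correction. First, its DPs print $\min$, although the reward is to be maximized. Second, $r^{\max}$ and $\|\hat V\|_\infty$ in its Theorem 2 must be read as bounds on absolute values. Section IV shows that the one-sided reading is false. Our bound (7) below holds for any range of rewards and needs no such convention.

### B. Optimality gap

For the analysis only, we reveal the human's randomness at the outset by defining

$$
I_t=(S_0,N_{0:T},Y_{0:t}).
$$

Fix a strategy. Running it forward together with the second line of (1) shows that $H_t$, $S_t$, $U_t^{\rm ai}$, and $U_t^{\rm h}$ are all functions of $I_t$. Thus, given $I_t$, the human's action is a known input, and the usual derivation of the filter applies.

**Lemma 1.** *Under every strategy and for all $t\in\mathcal T$,*

$$
\mathsf P(X_t=x,X_{t+1}=x',Y_{t+1}=y\mid I_t)=B_t^{\rm x}(x)\,K_t(x',y\mid x,U_t^{\rm h}).\tag{6}
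$$

*Proof.* Suppose that $X_t$ has conditional law $B_t^{\rm x}$ given $I_t$. This holds at $t=0$ because $(S_0,N_{0:T})$ is independent of $(X_0,Y_0)$. Then (6) holds at $t$, because $I_t$ determines $U_t^{\rm h}$ and $(W_t,Z_{t+1})$ is independent of $(I_t,X_t)$. Sum (6) over $x$ and condition on $Y_{t+1}$. By (4), $X_{t+1}$ has conditional law $B_{t+1}^{\rm x}$ given $(I_t,Y_{t+1})=I_{t+1}$, which completes the induction. ∎

In particular, $B_t^{\rm x}=\mathsf P(X_t=\cdot\mid H_t)$ is the belief used in [1]. We can now prove the main result.

**Theorem 1.** *Given an AHM with error $\varepsilon$, let $c_t=\operatorname{sp}(r)+\gamma\operatorname{sp}(\hat V_{t+1})$. Every strategy $\boldsymbol g$ satisfies*

$$
J(\boldsymbol g)-J(\hat{\boldsymbol g})\le2\varepsilon\sum_{t=0}^T\gamma^tc_t.\tag{7}
$$

*In particular, if $|r|\le r^{\max}$ and $|\hat V_t|\le\|\hat V\|_\infty$ for all $t$, the optimality gap of $\hat{\boldsymbol g}$ is at most*

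$$
4\varepsilon\Big(r^{\max}+\sum_{t=1}^T\gamma^t\big(\|\hat V\|_\infty+r^{\max}\big)\Big).\tag{8}
$$

*Proof.* Fix any strategy $\boldsymbol g$ and let

$$
D_t=\mathsf E\big[R_t+\gamma\hat V_{t+1}(\hat\Pi_{t+1})\mid H_t\big]-\hat Q_t(\hat\Pi_t,U_t^{\rm ai}).
$$

By Lemma 1 and (5),

$$
\mathsf E\big[R_t+\gamma\hat V_{t+1}(\hat\Pi_{t+1})\mid I_t\big]=F_t(\hat\Pi_t,U_t^{\rm ai},U_t^{\rm h}).
$$

Hence the two terms of $D_t$ are the averages of the same function $F_t(\hat\Pi_t,U_t^{\rm ai},\cdot)$ under the two distributions in (3). This function has span at most $c_t$, so (2) gives $|D_t|\le\varepsilon c_t$.

Next, sum $\gamma^t\mathsf E[D_t]$ over $t$ and use $\hat V_{T+1}=0$ to obtain

$$
J(\boldsymbol g)=\mathsf E\big[\hat V_0(\hat\Pi_0)\big]+\sum_{t=0}^T\gamma^t\,\mathsf E\big[\hat Q_t(\hat\Pi_t,U_t^{\rm ai})-\hat V_t(\hat\Pi_t)\big]+\sum_{t=0}^T\gamma^t\,\mathsf E[D_t].\tag{9}
$$

The first term is the same for all strategies, since $\hat\Pi_0$ depends only on $Y_0$. The second is nonpositive for every strategy and zero for $\hat{\boldsymbol g}$. The third has absolute value at most $\varepsilon\sum_t\gamma^tc_t$. Subtracting (9) for $\hat{\boldsymbol g}$ from (9) for $\boldsymbol g$ proves (7).

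Finally, $c_T\le2r^{\max}$ and $c_t\le2r^{\max}+2\gamma\|\hat V\|_\infty$ for $t<T$, which gives (8). ∎

The bound (8) is exactly that of [1, Theorem 2].

### C. Optimal recommendation strategies

The structural result [1, Theorem 1] was not needed above. We recover it by showing that the belief $B_t^{\rm s}=\mathsf P(S_t=\cdot\mid H_t)$ is the state of an AHM with no error.

**Theorem 2.** *The pair $\Pi_t=(B_t^{\rm s},B_t^{\rm x})$ is an information state. That is, it updates recursively, and $(\Pi_t,U_t^{\rm ai})$ determines the mean of $R_t$ and the law of $(U_t^{\rm h},Y_{t+1})$ given $H_t$, all through maps that do not depend on the strategy. Furthermore, the DP (5) with*

$$
\hat S_t=B_t^{\rm s},\qquad\hat\mu(u\mid b^{\rm s},a)=\sum_{s:\,g^{\rm h}(s,a)=u}b^{\rm s}(s)
$$

*yields an optimal strategy for Problem 1.*

*Proof.* Fix a strategy. Write $a=U_t^{\rm ai}$ and $k(y\mid u)=\sum_{x,x'}B_t^{\rm x}(x)K_t(x',y\mid x,u)$. By Lemma 1, $Y_{t+1}$ has conditional law $k(\cdot\mid U_t^{\rm h})$ given $I_t$. Both $S_t$ and $N_t$ are functions of $I_t$, and $N_t$ is independent of $(H_t,S_t)$. Conditioning first on $I_t$ therefore gives

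$$
\begin{aligned}
&\mathsf P(U_t^{\rm h}=u,Y_{t+1}=y,S_{t+1}=s'\mid H_t)\\
&\qquad=k(y\mid u)\sum_{s:\,g^{\rm h}(s,a)=u}B_t^{\rm s}(s)\,\mathsf P\big(f^{\rm h}(s,a,y,N_t)=s'\big).
\end{aligned}\tag{10}
$$

Normalizing over $s'$ cancels $k$ and expresses $B_{t+1}^{\rm s}$ as a strategy-independent function of $(B_t^{\rm s},U_t^{\rm ai},U_t^{\rm h},Y_{t+1})$. The initial belief $B_0^{\rm s}$ is the law of $S_0$, and (3) holds with $\varepsilon=0$ by the choice of $\hat\mu$. Thus, Theorem 1 gives optimality.

For the remaining claims, summing (10) over $s'$ gives the law $\hat\mu(u\mid B_t^{\rm s},a)\,k(y\mid u)$ of $(U_t^{\rm h},Y_{t+1})$. Lemma 1 gives $\mathsf E[R_t\mid H_t]=\sum_{x,u}B_t^{\rm x}(x)\hat\mu(u\mid B_t^{\rm s},a)r(x,u)$. ∎

In this case $D_t=0$, so (5) uses the true conditional expectations and is the DP of [1, Theorem 1].

**Remark 2.** The update of $B_t^{\rm s}$ in [1, Lemma 3] omits $U_t^{\rm h}$, but this argument is necessary. Suppose that the output is constant, $S_t=S_0$ is a fair bit, and $g^{\rm h}(s,a)=s$. Then $(B_0^{\rm s},U_0^{\rm ai},Y_1)$ is deterministic, whereas $B_1^{\rm s}$ is the point mass at the random bit $U_0^{\rm h}$. The proofs above show that both theorems of [1] survive this correction.

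## IV. Numerical Example

We now show that Theorem 1 is sharp. Fix $\varepsilon\in(0,\frac12]$ and $m\in[0,1-2\varepsilon]$. Let $\mathcal X=\mathcal Y=\mathcal U=\{-1,1\}$, with

$$
X_0=1,\qquad X_{t+1}=U_t^{\rm h},\qquad Y_t=X_t,\qquad r(x,u)=u.
$$

We consider a human who tends to repeat the last action and also responds to advice:

$$
\mathsf E[U_t^{\rm h}\mid H_t]=mY_t+2\varepsilon U_t^{\rm ai}.
$$

To realize this behavior in (1), let $N_t$ be a random table of signs whose entry $(y,a)$ has mean $my+2\varepsilon a$. Set $S_{t+1}=N_t(Y_{t+1},\cdot)$ and $g^{\rm h}(s,a)=s(a)$, and let $S_0$ be an independent copy of $N_0(1,\cdot)$.

The AHM captures the habit but misses the response to advice. Its state is $\hat S_t=Y_t$, and $\hat\mu(\cdot\mid\hat s,a)$ has mean $m\hat s$, so its error is exactly $\varepsilon$. The DP (5) gives

$$
F_t(\hat\pi,a,u)=(1+\gamma v_{t+1})u,\qquad\hat Q_t(\hat\pi,a)=\hat V_t(\hat\pi)=v_t\hat s,
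$$

where $v_{T+1}=0$ and $v_t=m(1+\gamma v_{t+1})$. Hence $c_t=2(1+\gamma v_{t+1})$ and $D_t=\varepsilon c_tU_t^{\rm ai}$.

Both recommendations maximize $\hat Q_t$, so $\hat{\boldsymbol g}$ may always recommend $-1$. By (9), always recommending $+1$ earns exactly $2\varepsilon\sum_t\gamma^tc_t$ more. Thus, (7) holds with equality for every $T$ and $\gamma$. For instance, with $T=1$, $\gamma=m=\frac12$, and $\varepsilon=\frac14$, the two strategies earn $-\frac14$ and $\frac32$, and both sides of (7) equal $\frac74$.

Here $r^{\max}=1$ and $\|\hat V\|_\infty=v_0$. When $m=0$, the gap also equals (8). For any admissible $m$, the gap and (8) have the same limit $4\varepsilon/\big((1-\gamma)(1-\gamma m)\big)$ as $T\to\infty$.

Finally, take $m=0$ and $\gamma=\frac13$, and subtract $1$ from the reward. The gap is unchanged and is at least $4\varepsilon$. The largest reward is now $0$, and $|\hat V_t|\le\frac32$. Substituting $r^{\max}=0$ and $\|\hat V\|_\infty=\frac32$ into (8) would give at most $3\varepsilon$. This rules out the one-sided reading in Remark 1.

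## V. Concluding Remarks

We proved the optimality gap of [1] by conditioning on the human's randomness and telescoping the platform's own value function. The true system and the AHM average the same one-step return and differ only in the law of the human's action, so a single total variation estimate suffices. The resulting bound is attained, and its zero-error case gives the structure of optimal recommendations. A natural next question concerns humans with private observations of the system. Their actions carry information about its state, so Lemma 1 no longer applies.
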